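\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\DRFA}{\textsf{DRFA}}

\title{\bf Distributionally Robust Federated Averaging,\\ One Client at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short convergence proof for the Distributionally Robust Federated
Averaging (\DRFA) algorithm of Deng, Kamani and Mahdavi on convex losses. Their
main theorem asserts a primal-dual gap of $O(T^{-3/8})$ after $T$ iterations and
$O(T^{3/4})$ communication rounds. We do not prove that theorem as printed,
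because it is false: with the stated learning rates, two clients with linear
losses force a gap of at least $T^{-1/4}/64$. We prove the printed bound with one
term corrected, and we show that the corrected term is tight. We also prove the
full $O(T^{-3/8})$ rate, for the same algorithm and the same number of rounds,
with a smaller primal learning rate. The proof has one lemma, which follows a
single random client and uses the basic inequality of projected SGD twice. It
needs no smoothness, no condition on the learning rates, and no comparison of
local models with their virtual average.
\end{abstract}

\section{Introduction}

In federated learning, $N$ clients with losses $f_1,\dots,f_N$ train a common
model through a server. To save communication, each client takes several gradient
steps before the server averages the results~\cite{mcmahan}. When the clients hold
different data, a small average loss can hide a large loss on some of them. The
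agnostic formulation of Mohri et al.~\cite{mohri} therefore considers the worst
mixture:
\begin{equation}\label{eq:problem}
\min_{w\in\W}\max_{\lambda\in\Lambda}\;F(w,\lambda):=\sum_{i=1}^N\lambda_if_i(w),
\end{equation}
where $\W\subset\mathbb R^d$ is closed and convex and $\Lambda$ is the probability
simplex. The quality of a random output $(\hat w,\hat\lambda)$ is measured by
\[
\Gap:=\max_{\lambda\in\Lambda}\E F(\hat w,\lambda)-\min_{w\in\W}\E F(w,\hat\lambda).
\]

Deng, Kamani and Mahdavi~\cite{deng} introduced \DRFA{} to solve~\eqref{eq:problem}
with $m$ sampled clients and $\tau$ local steps per round. Their Theorem~1 concerns
convex $L$-smooth losses. It states that with $\tau=T^{1/4}/\sqrt m$, primal rate
$\eta=1/(4L\sqrt T)$ and dual rate $\gamma=T^{-5/8}$,
\begin{equation}\label{eq:claim}
\Gap\le O\Big(\frac{D_\W^2+G_w^2}{\sqrt T}+\frac{D_\Lambda^2}{T^{3/8}}
+\frac{G_\lambda^2}{m^{1/2}T^{3/8}}+\frac{\sigma_\lambda^2}{m^{3/2}T^{3/8}}
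+\frac{\sigma_w^2+\Gamma}{m\sqrt T}\Big),
\end{equation}
in notation recalled in Section~\ref{sec:analysis}. Their argument uses five
lemmas. It tracks the virtual average of the local models and uses smoothness to
control how far each model deviates from it. This raises a question:
\emph{can \DRFA{} be analyzed by looking at only one client?} We show that it can,
and the resulting bound also reveals that the last term of~\eqref{eq:claim} is too
small.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We bound the gap of \DRFA{} for all $\tau,\eta,\gamma$ and $m$
(Theorem~\ref{thm:main}). The proof takes about a page and is self-contained.
\item At the parameters of~\cite{deng}, we obtain~\eqref{eq:claim} with its last
term replaced by $(\sigma_w^2+\tau\Gamma)/\sqrt T$. Dividing $\eta$ by $\sqrt\tau$
gives the announced $O(T^{-3/8})$ rate with no extra communication
(Corollary~\ref{cor:rates}).
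\item We disprove~\eqref{eq:claim}, and we show that both parts of the corrected
term are attained up to absolute constants (Propositions~\ref{prop:het}
and~\ref{prop:noise}).
\end{itemize}

\section{Related Work}

\noindent\textbf{Federated averaging.}
The analysis of local SGD through a virtual average follows Stich~\cite{stich}.
Karimireddy et al.~\cite{scaffold} analyze FedAvg round by round, with client
sampling. They and Glasgow et al.~\cite{glasgow} prove lower bounds caused by
client drift in unconstrained minimization. Yuan et al.~\cite{yuan} point out the
harm done by averaging models after local proximal steps. Our lower bounds are
elementary examples of such effects.

\medskip\noindent\textbf{Distributionally robust federated learning.}
The closest work is~\cite{deng}. The algorithm, the snapshot estimator and the
dissimilarity measure are theirs, and our treatment of the dual step is essentially
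theirs too. Krouka et al.~\cite{krouka} state an $O(T^{-3/8})$ rate for a variant
with drift correction. Liu et al.~\cite{liu} state this rate, up to an oracle
error, for an extension with Wasserstein ambiguity at each client. Both assume
smoothness and bound the deviation of local models from a virtual global model.
We make no claim about their theorems. Bai et al.~\cite{bai} study the nonconvex
problem. We know of no earlier counterexample to~\eqref{eq:claim}.

\medskip\noindent\textbf{Stochastic subgradient methods.}
The one-step inequality for projected SGD, and the addition of a primal and a dual
bound to control the gap, are classical~\cite{nemirovski}. Shamir and
Zhang~\cite{shamir} use that inequality with an earlier iterate as comparator.
We use the expectation of the current iterate. The variance bound that results is
akin to the stability bound of Bassily et al.~\cite{bassily}, who solve a similar
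recursion, also without smoothness, for the distance between two runs.

\section{Distributionally Robust Federated Averaging}

We recall the algorithm of~\cite{deng}. Let $T=S\tau$ with $S,\tau$ positive
integers, let $1\le m\le N$, and let $\Pi$ denote Euclidean projection. The server
starts from $\bar w^0\in\W$ and $\lambda^0\in\Lambda$. Each round $s=0,\dots,S-1$
has two parts.

\medskip\noindent\textbf{Model update.}
The server draws clients $i_1,\dots,i_m$, each with law $\lambda^s$, counting
repetitions. Run $j$ starts at $w_j^{s,0}=\bar w^s$ and computes, with fresh samples,
\[
w_j^{s,k+1}=\Pi_\W\big(w_j^{s,k}-\eta\nabla f_{i_j}(w_j^{s,k};\xi_j^{s,k})\big),
\qquad k=0,\dots,\tau-1.
\]
Write $w^{s,k}=\frac1m\sum_jw_j^{s,k}$. The new server model is
$\bar w^{s+1}=w^{s,\tau}$.

\medskip\noindent\textbf{Mixture update.}
The server draws a uniform snapshot index $k'\in\{1,\dots,\tau\}$ and a uniform
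$m$-subset $\mathcal U\subset[N]$, independently of each other and of the runs.
With fresh samples $\xi_i$, it sets
\[
v_i^s=\tfrac Nm\,f_i(w^{s,k'};\xi_i)\,\mathbf 1\{i\in\mathcal U\},\qquad
\lambda^{s+1}=\Pi_\Lambda(\lambda^s+\gamma\tau v^s).
\]
The output is $\hat w=\frac1T\sum_{s=0}^{S-1}\sum_{k=1}^\tau w^{s,k}$ and
$\hat\lambda=\frac1S\sum_{s=0}^{S-1}\lambda^s$.

\section{Convergence Analysis}\label{sec:analysis}

This section states the results. The appendices contain the proofs.

\medskip\noindent\textbf{Technical challenge.}
If $i$ has law $\lambda$, then $\E f_i(x)=F(x,\lambda)$ for every fixed $x$. This
identity fails at a local iterate, which depends on the client that produced it.
The proof of Lemma~3 in~\cite{deng} applies it to the average of such iterates. That
proof also treats an average of projected steps as the projection of an averaged
step. We analyze each run separately and average only afterwards. The error in the
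identity is then at most the heterogeneity $\sqrt\Gamma$ times the standard
deviation of the iterate, and the SGD inequality itself bounds that standard
deviation.

\begin{definition}[Gradient dissimilarity~\cite{deng}]
$\Gamma:=\sup_{w\in\W,\,p\in\Lambda,\,i\in[N]}\sum_jp_j\|\nabla f_i(w)-\nabla f_j(w)\|^2$.
\end{definition}

Let $\mathbf f(w)=(f_1(w),\dots,f_N(w))$, so that
$F(w,\lambda)=\langle\mathbf f(w),\lambda\rangle$.

\begin{assumption}[Bounded gradients]\label{as:grad}
On $\W$, $\|\nabla f_i\|\le G_w$ for all $i$, and $\|\mathbf f\|\le G_\lambda$.
\end{assumption}

\begin{assumption}[Bounded domain]
$\operatorname{diam}\W\le D_\W$ and $\operatorname{diam}\Lambda\le D_\Lambda$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
The estimates $f_i(w;\xi)$ and $\nabla f_i(w;\xi)$ are unbiased. For all $w\in\W$
and $i\in[N]$, and for $I$ uniform on $[N]$,
\[
\E\|\nabla f_i(w;\xi)-\nabla f_i(w)\|^2\le\sigma_w^2,\qquad
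\E\|Nf_I(w;\xi)\,e_I-\mathbf f(w)\|^2\le\sigma_\lambda^2,
\]
where $e_1,\dots,e_N$ is the standard basis.
\end{assumption}

These are Assumptions 2--4 of~\cite{deng}. We state the last one as it is used in
their Lemmas 1 and 2. Its printed form omits the mean squares and the factor $N$,
and implies ours with other constants. We do not need their Assumption~1, that the
$f_i$ and $F$ are $L$-smooth.

\subsection{Convex losses}

\begin{theorem}\label{thm:main}
Suppose that the $f_i$ are convex and that
Assumptions~\ref{as:grad}--\ref{as:var} hold. For all $\tau$, $m$ and
$\eta,\gamma>0$, the output of \DRFA{} satisfies
\[
\Gap\le\frac{D_\W^2}{2\eta T}+2\eta\,(G_w^2+\sigma_w^2+\tau\Gamma)
+\frac{D_\Lambda^2}{2\gamma T}+\frac{\gamma\tau\,(G_\lambda^2+\sigma_\lambda^2)}{2m}.
\]
\end{theorem}

Appendix~\ref{app:upper} gives the proof. Substituting the parameters yields the
following rates, in which $L$ may be any positive number.

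\begin{corollary}\label{cor:rates}
In Theorem~\ref{thm:main}, take $\tau=T^{1/4}/\sqrt m$ and $\gamma=T^{-5/8}$, so
that there are $\sqrt m\,T^{3/4}$ rounds.
\begin{enumerate}
\item[(a)] If $\eta=1/(4L\sqrt T)$, then
\[
\Gap\le\frac{2LD_\W^2+G_w^2/(2L)}{\sqrt T}+\frac{D_\Lambda^2}{2T^{3/8}}
+\frac{G_\lambda^2+\sigma_\lambda^2}{2m^{3/2}T^{3/8}}
+\frac{\sigma_w^2+\tau\Gamma}{2L\sqrt T}.
\]
\item[(b)] If $\eta=1/(4L\sqrt{\tau T})$, then
\[
\Gap\le\frac{2LD_\W^2+\Gamma/(2L)}{m^{1/4}T^{3/8}}+\frac{D_\Lambda^2}{2T^{3/8}}
+\frac{G_\lambda^2+\sigma_\lambda^2}{2m^{3/2}T^{3/8}}
+\frac{G_w^2+\sigma_w^2}{2L\sqrt{\tau T}}=O(T^{-3/8}).
\]
\end{enumerate}
\end{corollary}

Part (a) matches or improves every term of~\eqref{eq:claim} but the last. It
gives~\eqref{eq:claim} itself whenever
$\sigma_w^2+\tau\Gamma=O(D_\W^2+G_w^2+D_\Lambda^2T^{1/8})$. For fixed problem
constants, this covers $\Gamma=0$ and $m\ge T^{1/4}$. Part (b) gives the rate and
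the communication cost announced in~\cite{deng} for every $m$ and $\Gamma$. Note
that $D_\W^2$ and $\Gamma$ enter its leading term.

\subsection{Lower bounds}

The last term of Corollary~\ref{cor:rates}(a) equals
$2\eta(\sigma_w^2+\tau\Gamma)$. The next two results, proved in
Appendix~\ref{app:lower}, show that both summands are needed. They hold for every
$m$, every $\gamma$ and every initialization.

\begin{proposition}[Heterogeneity]\label{prop:het}
Let $N$ be even and $\W=[-1,1]\times[0,1]$. Give half of the clients the loss
$f_i(a,b)=a+3b$ and the other half $f_i(a,b)=-a-b$, with exact values and
gradients, so that $\Gamma=20$. If $\eta\tau\le1$, then
$\Gap\ge\eta\tau/4=\eta\tau\Gamma/80$.
\end{proposition}

To refute~\eqref{eq:claim}, take $N=2$ and $m=1$. Then $F(w,\lambda)=\lambda^\top Aw$
with $A=\left(\begin{smallmatrix}1&3\\-1&-1\end{smallmatrix}\right)$ and
$\|A\|\le\sqrt{12}<4$. All the assumptions of~\cite{deng} hold, under either form of
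the variance assumption, with
\[
L=4,\quad G_w^2=10,\quad G_\lambda^2=\sigma_\lambda^2=20,\quad\sigma_w=0,\quad
D_\W^2=5,\quad D_\Lambda^2=2.
\]
For any fourth power $T$, the parameters of~\cite{deng} give
$\eta\tau=T^{-1/4}/16$. Hence $\Gap\ge T^{-1/4}/64$ on this fixed problem,
whereas~\eqref{eq:claim} asserts $O(T^{-3/8})$. This is a contradiction even if the
hidden constant depends on the problem.

\begin{proposition}[Noise]\label{prop:noise}
Let $\sigma_w>0$, $c=\sigma_w/(8\sqrt\tau)$ and $\W=[0,\eta\tau\sigma_w]$. Give every
client the loss $f_i(w;\xi)=(c-\sigma_w\xi)w$, where $\xi$ is a uniform sign, so
that $\Gamma=0$ and $G_w=c$. Then $\Gap\ge\eta\sigma_w^2/96$.
\end{proposition}

Consequently the factor $1/m$ on $\sigma_w^2$ in~\eqref{eq:claim} cannot be kept,
even for identical clients. To see this, fix $N=m$, use the parameters
of~\cite{deng} with $L=1$, and take $\sigma_w^2=\tau/m$. Then $F$ is
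$\frac18$-smooth, $D_\W\le1$, $G_w\le1$ and $|f_i(w;\xi)|\le2\eta\tau\sigma_w^2\le1$.
As $T\to\infty$, the last term in~\eqref{eq:claim} has order $T^{-1/4}$ and the
others are $O(T^{-3/8})$. Since $\Gap\ge\sigma_w^2/(384\sqrt T)$, the hidden
constant would have to be at least $m/384$.

\section{Conclusion}

The convergence of \DRFA{} on convex losses follows from one lemma about SGD on a
randomly chosen client. Keeping that client for $\tau$ steps costs order
$\eta\tau\Gamma$ in the worst case. This cost rules out the bound printed
in~\cite{deng}, but the $O(T^{-3/8})$ rate holds with a smaller primal learning rate.
We have not treated the nonconvex or regularized results of~\cite{deng}.

\begin{thebibliography}{99}
\bibitem{bai} H.~Bai, J.~Sun, S.~Yang, B.~Xue and L.~Zhang.
Communication-efficient agnostic federated learning via faster convergence and
compression. arXiv:2609.36610, 2026.
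\bibitem{bassily} R.~Bassily, V.~Feldman, C.~Guzm\'an and K.~Talwar.
Stability of stochastic gradient descent on nonsmooth convex losses.
\emph{NeurIPS}, 2020.
\bibitem{deng} Y.~Deng, M.~M.~Kamani and M.~Mahdavi.
Distributionally robust federated averaging. \emph{NeurIPS}, 2020. arXiv:2102.12660.
\bibitem{glasgow} M.~Glasgow, H.~Yuan and T.~Ma.
Sharp bounds for federated averaging (local SGD) and continuous perspective.
\emph{AISTATS}, 2022.
\bibitem{scaffold} S.~P.~Karimireddy, S.~Kale, M.~Mohri, S.~J.~Reddi, S.~U.~Stich
and A.~T.~Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning.
\emph{ICML}, 2020.
\bibitem{krouka} M.~Krouka, C.~Ben Issaid and M.~Bennis.
Distributionally robust federated learning with client drift minimization.
arXiv:2505.15371, 2025.
\bibitem{liu} Y.~Liu, Z.~Li, P.~You and A.~Cherukuri.
Communication-efficient distributionally robust federated averaging with
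multi-source data. arXiv:2611.20060, 2026.
\bibitem{mcmahan} B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson and
B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from
decentralized data. \emph{AISTATS}, 2017.
\bibitem{mohri} M.~Mohri, G.~Sivek and A.~T.~Suresh.
Agnostic federated learning. \emph{ICML}, 2019.
\bibitem{nemirovski} A.~Nemirovski, A.~Juditsky, G.~Lan and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM Journal on Optimization}, 19(4):1574--1609, 2009.
\bibitem{shamir} O.~Shamir and T.~Zhang.
Stochastic gradient descent for non-smooth optimization: Convergence results and
optimal averaging schemes. \emph{ICML}, 2013.
\bibitem{stich} S.~U.~Stich.
Local SGD converges fast and communicates little. \emph{ICLR}, 2019.
\bibitem{yuan} H.~Yuan, M.~Zaheer and S.~Reddi.
Federated composite optimization. \emph{ICML}, 2021.
\end{thebibliography}

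\appendix

\section{Proof of Convergence for Convex Losses (Theorem~\ref{thm:main})}
\label{app:upper}

\subsection{Overview of the Proof}

We write the SGD inequality for one random client and use it twice. With the
expected iterate as comparator, it bounds its own error term. With an arbitrary
comparator, it bounds the regret over one round. Jensen's inequality then passes
from one client to $m$ clients, and we add the usual bound for the dual step.

\subsection{Proof of the Technical Lemma}

Put $M^2=G_w^2+\sigma_w^2$. This bounds the second moment of every stochastic
gradient.

\begin{lemma}[One client, one round]\label{lem:client}
Fix $x_0\in\W$ and $\lambda\in\Lambda$, and let $f=F(\cdot,\lambda)$. Draw one client
$i$ with law $\lambda$, and let $x_{k+1}=\Pi_\W(x_k-\eta\nabla f_i(x_k;\xi_k))$ with
fresh samples $\xi_k$. Then, for every $u\in\W$,
\[
\sum_{k=1}^\tau\E[f(x_k)-f(u)]\le
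\frac{\|x_0-u\|^2-\E\|x_\tau-u\|^2}{2\eta}+2\eta\tau(M^2+\tau\Gamma).
\]
\end{lemma}

\begin{proof}
Expectations are over both the client and the samples. Let $\mu_k=\E x_k\in\W$,
$V_k=\E\|x_k-\mu_k\|^2$ and $V=\max_{0\le k\le\tau}V_k\le D_\W^2$.

Projection is nonexpansive, the stochastic gradient is unbiased given $(i,x_k)$,
and $f_i$ is convex. So for every nonrandom $u\in\W$ and $0\le k<\tau$,
\[
2\eta\,\E[f_i(x_k)-f_i(u)]\le2\eta\,\E\langle\nabla f_i(x_k),x_k-u\rangle
\le\E\|x_k-u\|^2-\E\|x_{k+1}-u\|^2+\eta^2M^2.
\]
We now replace $f_i$ by $f$. The difference $h_i=f-f_i$ has mean zero at every
nonrandom point. It is $\sqrt\Gamma$-Lipschitz on $\W$, because
$\|\nabla h_i\|^2\le\sum_j\lambda_j\|\nabla f_j-\nabla f_i\|^2\le\Gamma$. Hence
$\E h_i(u)=0$ and $\E h_i(x_k)=\E[h_i(x_k)-h_i(\mu_k)]\le\sqrt{\Gamma V}$. This gives
\begin{equation}\label{eq:step}
2\eta\,\E[f(x_k)-f(u)]\le\E\|x_k-u\|^2-\E\|x_{k+1}-u\|^2+\varepsilon,
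\qquad\varepsilon:=2\eta\sqrt{\Gamma V}+\eta^2M^2.
\end{equation}

\emph{First use.} Take $u=\mu_k$. The left side of~\eqref{eq:step} is nonnegative by
Jensen's inequality. Since the mean minimizes the expected squared distance,
\[
V_{k+1}\le\E\|x_{k+1}-\mu_k\|^2\le V_k+\varepsilon.
\]
As $V_0=0$, we get $V\le\tau\varepsilon$. By the AM--GM inequality,
\[
\varepsilon\le2\eta\sqrt{\Gamma\tau\varepsilon}+\eta^2M^2
\le\frac\varepsilon2+2\eta^2\tau\Gamma+\eta^2M^2,
\qquad\text{so}\qquad\frac{\varepsilon}{2\eta}\le\eta(M^2+2\tau\Gamma).
\]

\emph{Second use.} Take the given $u$, sum~\eqref{eq:step} over $k=0,\dots,\tau-1$
and divide by $2\eta$. The distances telescope, and the errors total at most
$\eta\tau(M^2+2\tau\Gamma)$. Shifting the sum to $k=1,\dots,\tau$ adds
$\E[f(x_\tau)-f(x_0)]\le G_w\,\E\|x_\tau-x_0\|\le G_w\,\eta\tau M\le\eta\tau M^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

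Fix $w\in\W$ and $\lambda\in\Lambda$. Conditionally on the history before round $s$,
Lemma~\ref{lem:client} applies to each of the $m$ runs, with $x_0=\bar w^s$, weights
$\lambda^s$ and $u=w$. Average these $m$ inequalities. Since $F(\cdot,\lambda^s)$ and
$\|\cdot-w\|^2$ are convex,
\begin{equation}\label{eq:primal}
\sum_{k=1}^\tau\E[F(w^{s,k},\lambda^s)-F(w,\lambda^s)]
\le\frac{\E\|\bar w^s-w\|^2-\E\|\bar w^{s+1}-w\|^2}{2\eta}+2\eta\tau(M^2+\tau\Gamma).
\end{equation}

For the dual step, condition also on the runs of round $s$, and let $z=w^{s,k'}$.
The index $k'$ is still uniform, and each client lies in $\mathcal U$ with
probability $m/N$. Under this conditioning,
\[
\E[\tau v^s]=\sum_{k=1}^\tau\mathbf f(w^{s,k}),\qquad
\E\|v^s\|^2=\frac Nm\sum_{i=1}^N\E f_i(z;\xi_i)^2
=\frac{\E\|Nf_I(z;\xi)e_I\|^2}{m}\le\frac{G_\lambda^2+\sigma_\lambda^2}m.
\]
Expanding $\|\lambda^{s+1}-\lambda\|^2\le\|\lambda^s-\lambda+\gamma\tau v^s\|^2$ and
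taking full expectations therefore gives
\begin{equation}\label{eq:dual}
\sum_{k=1}^\tau\E[F(w^{s,k},\lambda)-F(w^{s,k},\lambda^s)]
\le\frac{\E\|\lambda^s-\lambda\|^2-\E\|\lambda^{s+1}-\lambda\|^2}{2\gamma}
+\frac{\gamma\tau^2(G_\lambda^2+\sigma_\lambda^2)}{2m}.
\end{equation}

Add~\eqref{eq:primal} and~\eqref{eq:dual}, sum over $s$ and divide by $T=S\tau$. On
the left, the terms $F(w^{s,k},\lambda^s)$ cancel. What remains is at least
$\E F(\hat w,\lambda)-\E F(w,\hat\lambda)$, because $F$ is convex in its first
argument and linear in its second. The right side telescopes to at most the stated
bound. Maximizing over $w$ and $\lambda$ proves the theorem. \qed

\section{Proof of the Lower Bounds}\label{app:lower}

Neither proposition is used in the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Proposition~\ref{prop:het}}

Write $\hat w=(\hat a,\hat b)$. Let $p$ be the expected total weight that
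$\hat\lambda$ gives to the clients with loss $-a-b$. By the sampling rule, $p$ is
also the expected fraction of all runs that these clients perform. Each of their
steps maps $b$ to $\min\{1,b+\eta\}$, so $b\ge k\eta$ after $k\le\tau$ steps. In all
other runs $b\ge0$. Thus $\E\hat b\ge p\eta\tau/2$.

For uniform $\lambda$ we have $F(\hat w,\lambda)=\hat b$. For $w=(a,0)$ we have
$\E F(w,\hat\lambda)=(1-2p)a$, whose minimum over $a\in[-1,1]$ is $-|1-2p|$. Hence
\[
\Gap\ge\frac{p\eta\tau}2+|1-2p|
\ge\frac{\eta\tau}2\Big(p+\Big|\frac12-p\Big|\Big)\ge\frac{\eta\tau}4.
\]
This is the claimed bound. \qed

\subsection{Proof of Proposition~\ref{prop:noise}}

Here $F(w,\lambda)=cw$ on $\W\times\Lambda$, so $\Gap=c\,\E\hat w$. Consider any run
$x_0,\dots,x_\tau$. Let $Z_k$ be the sum of its first $k$ signs, and let
$y_k=\eta(\sigma_wZ_k-ck)$. Then $x_k\ge y_k$ by induction. Indeed $x_0\ge0=y_0$, and
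since $\Pi_\W$ is monotone and $y_{k+1}\le\eta\tau\sigma_w$,
\[
x_{k+1}=\Pi_\W(x_k+y_{k+1}-y_k)\ge\Pi_\W(y_{k+1})\ge y_{k+1}.
\]
As also $x_k\ge0$, we have $x_k\ge\eta(\sigma_w\max\{Z_k,0\}-ck)$.

For $k\ge1$, we have $\E Z_k^2=k$ and $\E Z_k^4\le3k^2$. H\"older's inequality gives
$\E|Z_k|\ge(\E Z_k^2)^{3/2}/(\E Z_k^4)^{1/2}\ge\sqrt{k/3}$, so
$\E\max\{Z_k,0\}\ge\sqrt k/4$ by symmetry. Since $ck\le\sigma_w\sqrt k/8$, it follows
that $\E x_k\ge\eta\sigma_w\sqrt k/8$. Finally,
$\frac1\tau\sum_{k=1}^\tau\sqrt k\ge\frac23\sqrt\tau$. Therefore
$\E\hat w\ge\eta\sigma_w\sqrt\tau/12$ and $\Gap\ge\eta\sigma_w^2/96$. \qed

\end{document}
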